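# Near-optimal convergence rates for Poisson inversion with nonseparable convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a Poisson neg-log-likelihood plus a convex penalty can be minimized under positivity constraints, uniformly in the nonnegative system matrix. With $N$ unknowns and a total count $\nu$, the expectation-maximization algorithm has error $O(\nu\log N/k)$ after $k$ iterations. We prove that this bound has no accelerated counterpart valid for all convex penalties. Let $L$ be the Lipschitz constant of the penalty gradient, and let $D$ bound the norms of the solution and of the initial point. Any algorithm, possibly randomized, that accesses the penalty through $k$ gradients or separable proximal steps has worst-case error at least $\min\{\nu/k,\,LD^2/k^2\}$, up to logarithmic factors, on problems with $O((k\log k)^3)$ unknowns. We also construct a majorize-minimize scheme whose error is $(\nu+LD^2)/k^2$ up to logarithmic factors. It extends to entropic and hyperbolic barriers with nonnegative coefficients and bounded level sets. For $LD^2\geqslant\nu$, these results determine the optimal rate up to logarithmic factors.

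## 1. Introduction

In emission tomography, microscopy and astronomy, a nonnegative object $x\in\mathbb R^N$ is estimated from counts

$$y\sim \mathrm{Poisson}(Kx+r),$$

where the matrix $K$ and the background $r$ are known and have nonnegative entries [1, 2]. A standard estimator minimizes, over $x\geqslant0$,

$$F(x)=S(x)+R(x),\qquad S(x)=\sum_i\Big(v_i-y_i+y_i\log\frac{y_i}{v_i}\Big),\quad v=Kx+r. \tag{1}$$

The penalty $R$ is convex. It usually couples neighbouring pixels, so it is not separable.

The logarithms in (1) form a barrier, and the curvature of $S$ has no bound that is uniform in $K$ and $r$. Chouzenoux, Moussaoui and Idier [1] isolated a third-order condition on such barriers and derived a majorize-minimize (MM) linesearch from it. They proved convergence of descent methods when the gradient is Lipschitz around the initial level set, without a rate.

The present paper asks for the best possible rate. The reference is the expectation-maximization (EM) algorithm [3, 4], whose error is at most $\nu\log(N+1)/k$ with $\nu=\sum_iy_i$, whatever the matrix and the convex penalty. For a data term with Lipschitz gradient, the $1/k$ bound of proximal gradient descent can be turned into $1/k^2$, with the same constant up to a fixed factor and for every convex penalty [5, 6]. It is natural to hope that the same holds for the EM bound.

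We show that it does not, and we determine how much acceleration is possible. Table 1 summarizes the results.

| Penalty | Bound on the error | Source |
|---|---|---|
| Convex | at most $\nu/k$ | EM (known, Property 1) |
| Convex | at least $\nu/k$ | Theorem 2 |
| Convex, $L$-Lipschitz gradient | at most $(\nu+LD^2)/k^2$ | Theorem 1 |
| Convex, $L$-Lipschitz gradient | at least $\min\{\nu/k,\ LD^2/k^2\}$ | Theorem 2 |

**Table 1.** Worst-case error for (1) after $k$ queries in the sense of Definition 1, with logarithmic factors omitted. $D$ bounds the norms of a minimizer and of the initial point. In the lower bounds, the dimension grows polynomially with $k$.

Section 2 states the assumptions and reviews earlier work. Section 3 presents the accelerated scheme, for the class of barriers of [1] with nonnegative coefficients. Section 4 gives the lower bound and the resulting optimal rate. Section 5 applies the upper bound to two reconstruction problems.

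## 2. Iterative strategies for barrier criteria

Inequalities, maxima and minima between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Arithmetic is exact.

### 2.1. Formulation of the criterion

We consider the minimization over $x\geqslant0$ of

$$F(x)=P(x)+B(x),\qquad B(x)=\sum_i\psi_i([Kx]_i). \tag{2}$$

**Assumption 1.** *$P$ is convex on $\mathbb R^N$ with $L$-Lipschitz gradient, $L\geqslant0$. The matrix $K$ is nonnegative, with no zero row or column. Each $\psi_i$ is $C^3$ on $(0,\infty)$, is extended to $0$ by its limit, and satisfies $\ddot\psi_i>0$ and*

$$-\frac2u\,\ddot\psi_i(u)\leqslant\dddot\psi_i(u)\leqslant0,\qquad u>0. \tag{3}$$

Condition (3) is the one introduced in [1]. It says that $\ddot\psi_i$ is nonincreasing and that $u^2\ddot\psi_i(u)$ is nondecreasing. It holds for $-\log(u+r)$ with $r\geqslant0$, for $u\log u$, for $-u^s$ with $0<s<1$, and for $u^s$ with $1<s\leqslant2$.

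**Assumption 2.** *$F$ has a minimizer $x^*$. With $E=F-F(x^*)$, an initial point $x^{(0)}>0$ and numbers $\Delta,\rho$ are given such that $E(x^{(0)})\leqslant\Delta$, and $E(x)\leqslant\Delta$ implies $x\leqslant\rho x^{(0)}$.*

Thus the level set is bounded. It may touch the boundary of the orthant, and $\nabla B$ may be unbounded on it.

Whenever we deal with (1), we assume that $K$ has no zero row, that $K^Ty>0$, and that $R$ is nonnegative, closed, convex and finite at some positive point. If $\nabla R$ is $L$-Lipschitz, then (1) satisfies Assumption 1 with $\psi_i(u)=-y_i\log(u+r_i)$ for the rows where $y_i>0$. The affine terms are placed in $P$.

### 2.2. Access to the penalty

**Definition 1.** *A separable step returns*

$$\arg\min_{x\geqslant0}\ R(x)+\sum_j\phi_j(x_j), \tag{4}$$

*where the caller chooses the functions $\phi_j:[0,\infty)\to\mathbb R\cup\{+\infty\}$, which must be closed, strictly convex, coercive and finite on $(0,\infty)$. A query is a separable step or, if $R$ is differentiable, an evaluation of $(R,\nabla R)$.*

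*A $k$-query algorithm knows $K$, $y$ and $r$. It may use randomization and unlimited computation, makes at most $k$ adaptive queries, and returns a point $\hat x\geqslant0$.*

Separable steps include the M-step of EM and the proximal steps in any diagonal metric or in the Shannon and Burg geometries. The model excludes methods that use the internal structure of $R$, such as a factorization through a difference operator.

### 2.3. Known convergence rates

Regard $r$ as column $0$ of $K$, with $x_0=1$, and put

$$\pi_j(x)=x_j\sum_i\frac{K_{ij}y_i}{v_i},\qquad j=0,\dots,N.$$

These numbers add up to $\nu$. Starting from $\pi^0_j=\nu/(N+1)$, EM obtains $x^{k+1}$ from (4) with $\phi_j(u)=[K^T\mathbf 1]_ju-\pi_j^k\log u$. It then sets $\pi^{k+1}=\pi(x^{k+1})$.

**Property 1.** *For criterion (1), the EM iterates satisfy $F(x^k)-\min F\leqslant\nu\log(N+1)/k$.*

*Proof.* The argument is due to Csiszár and Tusnády [4] and is recalled in Appendix A. □

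Recent analyses of such multiplicative schemes are given in [7, 8], and the Bregman gradient method of [9] also has rate $1/k$. Accelerated Bregman methods [10, 11] reach $1/k^2$ provided that certain local scaling factors remain bounded.

Acceleration is impossible under relative smoothness alone [12], even relative to the Shannon entropy [13]. Those lower bounds use adversarial smooth terms and do not decide the Poisson case. Accelerated bounds that are independent of a nonnegative matrix are known for unpenalized least squares, by random coordinate descent [14], and for packing and covering linear programs [15]. These results do not allow a general coupling penalty.

## 3. Accelerated Majorize-Minimize scheme

The scheme builds on Nesterov's accelerated dual averaging [6], in an entropic geometry. In that geometry, a negative gradient component increases the corresponding variable exponentially, and the large steps required by acceleration make this increase uncontrollable. We therefore remove the negative components first, by a linesearch with one stepsize per coordinate.

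Throughout, $G=\nabla B$. By Assumption 1, each component of $G$ is concave and is nondecreasing in every variable.

### 3.1. A parallel linesearch

Let $0<h\leqslant x$, let $p$ be a value of $\nabla P$, and define

$$\Phi(w)=B(w)+p^T(w-x)+2L\|w-x\|^2.$$

When $p=\nabla P(x)$, the function $P(x)+\Phi$ is a tangent majorant of $F$ at $x$. The procedure $\mathrm{Lift}(x,p,h)$ starts from $w=x$ and repeats the following round.

1. Let $J=\{j:\nabla_j\Phi(w+h)\leqslant0\}$. If $J$ is empty, return $w$. Otherwise set $u_j=h_j$ on $J$ and $u_j=0$ elsewhere.
2. Replace $J$ by $\{j\in J:\nabla_j\Phi(w+2u)\leqslant0\}$, then double $u_j$ for all $j\in J$. Repeat until $J$ is empty.
3. Replace $w$ by $w+u$.

Raising many variables simultaneously by geometric increments is an idea from positive linear programming [16]. A separate treatment of large gradient components also appears in [17].

**Lemma 1.** *Under Assumptions 1 and 2, $\mathrm{Lift}(x,p,h)$ returns a point $\bar x$ such that*

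$$\bar x\geqslant x,\qquad\Phi(\bar x)\leqslant\Phi(x),\qquad\nabla\Phi(\bar x+h)>0. \tag{5}$$

*If $\bar x\leqslant\varrho h$ with $\varrho\geqslant2$, it uses $O(\log^2\varrho)$ evaluations of $G$.*

*Proof.* See Appendix B. □

### 3.2. Construction of the majorant

Define the positive vector $V(x)=2\,[G(4x)-G(x/2)]$.

**Lemma 2.** *Let $x,z>0$, $0<\tau\leqslant\frac12$, $\tau z\leqslant x$ and $0\leqslant\zeta\leqslant\frac54z$. Let $\ell^B$ be the affine function tangent to $B$ at $(1-\tau)x+\tau z$. Under Assumption 1,*

$$B((1-\tau)x+\tau\zeta)\leqslant(1-\tau)B(x)+\tau\ell^B(\zeta)+4\tau^2\sum_jV_j(x)\frac{(\zeta_j-z_j)^2}{z_j}.$$

*Proof.* See Appendix C. □

The remainder keeps the factor $\tau^2$ even when some components of $z$ are $1/\tau$ times larger than those of $x$. This is what permits acceleration.

### 3.3. Construction of the iterates

The algorithm runs in cycles of length $n\geqslant3$. Cycle $t\geqslant0$ receives $x^{(t)}$ and uses the reference vector $b=4^{-t-1}x^{(0)}$. With $\mathrm{kl}(u,v)=u\log(u/v)-u+v$, let

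$$\Omega_d(u)=\sum_jd_j\,\mathrm{kl}(u_j,b_j)+\frac L2\|u-b\|^2,\qquad Z(s,d)=\arg\min_{u\geqslant0}\ s^Tu+64\,\Omega_d(u).$$

For $d>0$, the component $Z_j(s,d)$ is the unique positive root of

$$d_j\log(u/b_j)+L(u-b_j)=-s_j/64. \tag{6}$$

Set $A_k=(k+n)^2/4$, $a_k=A_{k+1}-A_k$ and $\tau_k=a_k/A_{k+1}$. The sequence $\tau_k$ decreases. For $k<n$ we have $1/(2n)\leqslant\tau_k\leqslant1/2$ and $a_k\tau_k\leqslant1$.

The cycle starts from

$$x_0=\mathrm{Lift}(x^{(t)},\nabla P(x^{(t)}),b),\qquad z_0=b,\qquad s_0=d_0=0.$$

For $k=0,\dots,n-1$, it computes

$$\begin{aligned}
p_k&=\nabla P((1-\tau_k)x_k+\tau_kz_k),\\
\bar x_k&=\mathrm{Lift}(x_k,p_k,\tau_kb),\\
d_{k+1}&=\max\{d_k,\ V(\bar x_k)+Lb\},\qquad \bar z_k=Z(s_k,d_{k+1}),\\
g_k&=p_k+G((1-\tau_k)\bar x_k+\tau_k\bar z_k),\\
s_{k+1}&=s_k+a_kg_k,\qquad z_{k+1}=Z(s_{k+1},d_{k+1}),\\
x_{k+1}&=(1-\tau_k)\bar x_k+\tau_k\min\{z_{k+1},\tfrac54\bar z_k\}.
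\end{aligned} \tag{7}$$

It returns $x^{(t+1)}=x_n$.

By construction, $A_{k+1}x_{k+1}\geqslant A_k\bar x_k\geqslant A_kx_k$, and $A_n=4A_0$. By induction $x^{(t)}\geqslant4^{-t}x^{(0)}$, and

$$b\leqslant x_0/4\leqslant x_k\quad(k\leqslant n),\qquad\bar x_l\leqslant4x_k\quad(l<k\leqslant n). \tag{8}$$

In particular, all calls to Lift are admissible.

### 3.4. Convergence analysis

Let $\Gamma$ be any number such that

$$\Gamma\geqslant F(2x^*)-F(x^*)+L\big(\|x^*\|^2+\|x^{(0)}\|^2\big). \tag{9}$$

The function $\alpha\mapsto F(\alpha x^*)$ is stationary at $1$, and each $\ddot\psi_i$ is nonincreasing. Hence

$$F(2x^*)-F(x^*)\leqslant\frac12\sum_{i:[Kx^*]_i>0}[Kx^*]_i^2\,\ddot\psi_i([Kx^*]_i)+\frac L2\|x^*\|^2. \tag{10}$$

For criterion (1), the sum in (10) is at most $\nu$.

**Property 2.** *Under Assumptions 1 and 2, in each cycle and for $k\leqslant n$,*

$$A_kE(x_k)\leqslant A_0E(x^{(t)})+64\,\Omega_{d_k}(x^*).$$

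*Proof.* See Appendix D. □

The weights $d_k$ depend on the trajectory. The next property controls them through the error itself.

**Property 3.** *Under Assumptions 1 and 2, in each cycle and for $k\leqslant n$,*

$$d_k^T(x^*+b)\leqslant C\big(\Gamma+E(x^{(t)})+E(x_k)\big).$$

*Proof.* See Appendix E. □

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $0<\varepsilon\leqslant\min\{\Gamma,\Delta\}$ and $\Lambda=\log(4\rho\Gamma\Delta/\varepsilon^2)$. For a sufficiently large absolute constant $C_0$, take*

$$n=\big\lceil C_0\sqrt{\Lambda\Gamma/\varepsilon}\,\big\rceil,\qquad m=\lceil\log_2(2\Delta/\varepsilon)\rceil.$$

*Then $E(x^{(m)})\leqslant\varepsilon$. The computation uses $O(\Lambda^{3/2}\sqrt{\Gamma/\varepsilon})$ evaluations of $\nabla P$ and $O(\Lambda^{7/2}\sqrt{\Gamma/\varepsilon})$ products by $K$ and $K^T$.*

*Proof.* We have $m=O(\Lambda)$, and $x^*\leqslant4^m\rho b$ in every cycle. Therefore

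$$\Omega_{d_k}(x^*)\leqslant C\Lambda\,d_k^T(x^*+b)+\Gamma.$$

Since $A_k\geqslant n^2/4$, Properties 2 and 3 give

$$E(x_k)\leqslant\frac{A_0}{A_k}E(x^{(t)})+\frac{C\Lambda}{n^2}\big(\Gamma+E(x^{(t)})+E(x_k)\big).$$

Choose $C_0$ so that $C\Lambda/n^2\leqslant\varepsilon/(6\Gamma)\leqslant1/6$. Then

$$E(x_k)\leqslant\tfrac75E(x^{(t)})+\tfrac\varepsilon5,\qquad E(x^{(t+1)})\leqslant\tfrac12E(x^{(t)})+\tfrac\varepsilon5.$$

The second inequality yields $E(x^{(t)})\leqslant\Delta$ for all $t\leqslant m$, and $E(x^{(m)})\leqslant\varepsilon$.

The first inequality then yields $E(x_k)\leqslant2\Delta$. Applying Assumption 2 to $(x_k+x^*)/2$ gives $x_k\leqslant2\rho x^{(0)}$. By (8), Lemma 1 applies to every call with $\varrho=16n4^m\rho$, and $\log\varrho=O(\Lambda)$. There are $m(n+1)$ calls, which gives the stated counts. □

## 4. Limits of acceleration

Theorem 1 uses only gradients of the penalty. One might expect separable steps to remove the dependence on $L$, as proximal steps do in [5]. The next theorem rules this out.

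**Theorem 2.** *Let $k\geqslant2$, $\nu,D>0$ and $L\in(0,\infty]$. There exist a nonnegative matrix $K$ with $N=O((k\log k)^3)$ columns, data $y$ of total $\nu$, and a finite family of convex penalties with the following properties, where $r=0$.*

1. *Each penalty has an $L$-Lipschitz gradient, or is the indicator of a polyhedron if $L=\infty$. Each resulting criterion (1) has a minimizer of norm $D$.*
2. *For every $k$-query algorithm, there is a penalty in the family such that, with probability at least $1/2$,*

$$F(\hat x)-\min F\geqslant c\min\Big\{\frac{\nu}{k\log k},\ \frac{LD^2}{(k\log k)^2}\Big\}. \tag{11}$$

*Proof.* The construction is given below, and the proof is completed in Appendix G. □

The data term is fixed and entirely known to the algorithm. Only the penalty is hidden. The use of a chain that can only be discovered progressively goes back to Nemirovski and Yudin [18]. Woodworth and Srebro [19] used flat regions to make such chains resist Euclidean proximal steps. Here the chain must resist every separable geometry that the algorithm may choose.

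### 4.1. Construction of the penalty

Let $T$ be the least power of two such that $T>16kq$, where $q=\log_2(2T)$. Then $T=O(k\log k)$. Put $\kappa=32T$ and $\eta=2^{-q}=1/(2T)$.

There are $T$ levels. Each level has $4\kappa$ detectors, and each detector sums its own $2\kappa$ pixels:

$$v_{t,i}=[Kx]_{t,i}=\sum_{j=1}^{2\kappa}x_{t,i,j},\qquad y_{t,i}=1.$$

Thus $N=2^{13}T^3$, the total count is $128T^2$, and $S(x)=\sum_{t,i}(v_{t,i}-1-\log v_{t,i})$.

At level $t$, choose a *special detector* $i_t$. In each detector $i$ of that level, choose a *marked pixel* $j_{t,i}$. All choices are independent and uniform, and $\omega_t$ denotes those made at level $t$.

Let $\mathcal X_s$ be the set of $x\geqslant0$ for which there exist $\mu_1,\dots,\mu_s\in[0,1]$ such that, with $\mu_0=1$ and for all $t\leqslant s$,

$$x_{t,i,j_{t,i}}\geqslant\mu_t\qquad(i\neq i_t), \tag{12}$$

$$v_{t,i_t}\geqslant\kappa(\mu_{t-1}-\mu_t-\eta). \tag{13}$$

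We call such a vector $\mu$ a *witness*. The set $\mathcal X_s$ is a polyhedron that depends only on $\omega_1,\dots,\omega_s$. The penalty is

$$R(x)=\frac L2\,\mathrm{dist}^2(x,\mathcal X_T), \tag{14}$$

understood as the indicator of $\mathcal X_T$ when $L=\infty$.

Let $x^*$ equal $1$ on the marked pixels and $0$ elsewhere. It belongs to $\mathcal X_T$ with witness $\mu\equiv1$. Hence $F(x^*)=0=\min F$, and $\|x^*\|^2=128T^2$.

### 4.2. Information carried by one query

At each level, mass can be placed on the marked pixels or in the special detector. The likelihood strongly prefers the first option, because it spreads the mass over many detectors. A separable function only compares individual pixels, and it often prefers the second.

Fix $\phi=\sum\phi_{t,i,j}$ as in Definition 1, and $\theta>0$. The *price* of a pixel is the right derivative of $\phi_{t,i,j}$ at $\theta$. Level $t$ is called *$\theta$-blocking* if there is a real number $\lambda$ such that:

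- at least $\kappa$ pixels of detector $i_t$ have price at most $\lambda$;
- at least $\kappa$ marked pixels of the other detectors of level $t$ have price at least $\lambda$.

**Lemma 3.** *For fixed $\phi$ and $\theta$, each level is $\theta$-blocking with probability at least $1/4$. Moreover, suppose that $t_1<\dots<t_q=s$ and that level $t_l$ is $2^{-l}$-blocking for every $l$. Then $\phi$ has the same minimizer on $\mathcal X_T$ as on $\mathcal X_s$.*

*Proof.* See Appendix F. □

A query therefore reveals only $O(\log k)$ new levels on average.

### 4.3. The optimal rate

Fix a sufficiently large absolute constant $C_1$. Consider the problems (1) satisfying Assumptions 1 and 2 with total count at most $\nu$, an $L$-Lipschitz penalty gradient, and

$$\|x^*\|,\ \|x^{(0)}\|\leqslant D,\qquad N,\ \rho,\ \Delta/\nu\leqslant k^{C_1}.$$

The last conditions only serve to express all logarithmic factors in terms of $k$. Let $\mathcal E_k$ be the smallest worst-case expected error of a $k$-query algorithm on this class.

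**Corollary 1.** *Let $k\geqslant2$, $\nu\leqslant LD^2<\infty$ and $\varepsilon_k=\min\{\nu/k,\,LD^2/k^2\}$. Then*

$$c\,\varepsilon_k(\log k)^{-2}\leqslant\mathcal E_k\leqslant C\,\varepsilon_k(\log k)^7.$$

*The upper bound is attained deterministically, with $O(k)$ products by $K$ and $K^T$.*

*Proof.* Property 1 gives the upper bound if $LD^2\geqslant k\nu$, or if $k$ is below an absolute constant. Otherwise, (10) allows $\Gamma=3LD^2$. Apply Theorem 1 with $\varepsilon=C\varepsilon_k(\log k)^7$, or return $x^{(0)}$ if $\varepsilon>\Delta$. Since $\Lambda=O(\log k)$, both operation counts are at most $k$ when $C$ is large enough.

For the lower bound, apply Theorem 2 with $\min\{L,k\nu/D^2\}$ in place of $L$. It remains to check that its instances belong to the class. In the normalization of Section 4.1, the Lipschitz constant is then at most $k$. Take $x^{(0)}=\mathbf 1/(2\kappa)$, so that $\|x^{(0)}\|\leqslant\|x^*\|$ and $F(x^{(0)})\leqslant\Delta:=k\nu$. The inequality

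$$v-1-\log v\geqslant v/2-\log2 \tag{15}$$

shows that $\rho=4\kappa(\Delta+1)$ is admissible. Thus $N$, $\rho$ and $\Delta/\nu$ are polynomial in $k$. □

Up to logarithmic factors, EM is therefore optimal while $k\leqslant LD^2/\nu$, and scheme (7) is optimal for larger $k$.

## 5. Application examples

### 5.1. Image reconstruction under Poisson noise

The tomography problem of [1] is (1) with the edge-preserving penalty

$$R(x)=\lambda\sum_lw_l\Big(\sqrt{\delta^2+[Hx]_l^2}-\delta\Big),$$

where $H$ is a difference matrix and $0<w_l\leqslant1$. Here $L=\lambda\|H\|^2/\delta$ is admissible. By (10), Theorem 1 applies with

$$\Gamma=\frac\nu2+\frac{\lambda\|H\|^2}{\delta}\Big(\frac32\|x^*\|^2+\|x^{(0)}\|^2\Big).$$

This constant involves neither the conditioning of $K$ nor the background, which may vanish.

### 5.2. Maximum entropy reconstruction

The nuclear magnetic resonance problem of [1] minimizes $\frac12\|Kx-y\|^2+\lambda\sum_jx_j\log x_j$, with $K\geqslant0$ and $\lambda>0$. Its level set may reach the boundary, a case left open in [1] for the descent methods studied there.

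Scheme (7) covers this case. Both terms can be placed in $B$ by stacking $K$ and the identity, so that $L=0$ and (6) has an explicit solution. Theorem 1 then applies with $\Gamma=\frac12(\|Kx^*\|^2+\lambda\|x^*\|_1)$.

## 6. Conclusion

For Poisson inversion with a convex penalty accessed through gradients and separable steps, the optimal error is $\min\{\nu/k,LD^2/k^2\}$ up to logarithmic factors when $LD^2\geqslant\nu$. In particular, the matrix-independent bound of EM cannot be accelerated for arbitrary convex penalties. For smooth penalties, condition (3) and the nonnegativity of $K$ replace the Lipschitz assumption on the barrier.

The lower bound uses a specially designed penalty, so a particular penalty such as total variation might admit a better rate. The upper bound does not cover barriers with coefficients of both signs. Finally, the constants in (7) were chosen to simplify the proofs, and the scheme has not been evaluated numerically.

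## Appendix A. Proof of Property 1

Let $u$ minimize $F$, and put $x=x^{k+1}$ and $\pi^*=\pi(u)$. Terms with $\pi_j^*=0$ are omitted from the logarithmic sums. The optimality condition of the M-step gives

$$F(x)-F(u)\leqslant\sum_{j=0}^N\pi^k_j\Big(1-\frac{u_j}{x_j}\Big)+\sum_iy_i\log\frac{v_i(u)}{v_i(x)}.$$

Both $\pi^k$ and $\pi^*$ have total $\nu$. Since $\log s\leqslant s-1$, the first sum is at most

$$\sum_j\pi_j^*\log\frac{\pi_j^*x_j}{\pi_j^ku_j}.$$

For each $j$, apply the log-sum inequality to the arrays $y_iK_{ij}u_j/v_i(u)$ and $y_iK_{ij}x_j/v_i(x)$. Summing over $j$ shows that the second sum is at most

$$\sum_j\pi_j^*\log\frac{\pi_j^{k+1}u_j}{\pi_j^*x_j}.$$

Hence $F(x^{k+1})-F(u)\leqslant\sum_j\pi_j^*\log(\pi_j^{k+1}/\pi_j^k)$. These bounds telescope to at most $\nu\log(N+1)$. Since EM is an MM algorithm, $F(x^k)$ is nonincreasing for $k\geqslant1$, and the result follows.

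## Appendix B. Proof of Lemma 1

The map $\nabla\Phi$ is order preserving and has concave components. The entries of $\nabla^2\Phi$ are nonnegative and nonincreasing in every variable.

Each move of the point $w+u$ raises only coordinates in $J$. It stays below a tested point at which the corresponding partial derivatives are nonpositive. Hence $\Phi$ never increases.

The visited points $w+u$ therefore lie in a level set of $\Phi$. This set is bounded: $\Phi$ is strongly convex if $L>0$, and $\Phi-F$ is constant if $L=0$. Let $\varrho\geqslant2$ be such that all visited points are at most $\varrho h$. Each round then uses at most $\log_2\varrho+2$ evaluations.

Suppose that $j$ is selected in step 1. When it leaves $J$, we have $\nabla_j\Phi(w+2u)>0$, and this remains true as $u$ grows. By concavity, at the end of the round,

$$\nabla_j\Phi(w+u)\geqslant\tfrac12\nabla_j\Phi(w).$$

The sets selected in step 1 decrease from round to round. If $j$ is still selected after $l\geqslant1$ rounds, the current point $w$ thus satisfies

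$$\nabla_j\Phi(w+h)-\nabla_j\Phi(w)\leqslant-\nabla_j\Phi(w)\leqslant-2^{-l}\nabla_j\Phi(x). \tag{B.1}$$

Put $f(\alpha)=\nabla_j\Phi(\alpha h)$. By (3), $\dot f$ is positive and nonincreasing, and $\alpha^2\dot f(\alpha)$ is nondecreasing. The first round shows that $f(2\varrho)>0$. Since $h\leqslant x$,

$$-\nabla_j\Phi(x)\leqslant f(2\varrho)-f(1)\leqslant2\varrho\dot f(1).$$

Since $w+h\leqslant2\varrho h$, the left side of (B.1) is at least $\dot f(2\varrho)\geqslant\dot f(1)/(4\varrho^2)$. Hence $2^l\leqslant8\varrho^3$.

The procedure therefore stops after $O(\log^2\varrho)$ evaluations, and (5) holds. All visited points are at most $\bar x$, so any $\varrho\geqslant2$ with $\bar x\leqslant\varrho h$ can be used in this count.

## Appendix C. Proof of Lemma 2

Fix a row and omit its index. Write $\alpha$, $\beta$, $\beta'$ for the corresponding entries of $Kx$, $Kz$, $K\zeta$, and put $\sigma=2[\dot\psi(4\alpha)-\dot\psi(\alpha/2)]$. Since $u^2\ddot\psi(u)$ is nondecreasing,

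$$u\ddot\psi(u)\leqslant2[\dot\psi(2u)-\dot\psi(u)]\leqslant\sigma,\qquad u\in[\alpha/2,2\alpha]. \tag{C.1}$$

Let $v=(1-\tau)\alpha+\tau\beta$ and $v'=(1-\tau)\alpha+\tau\beta'$. Define

$$s=1-\beta'/\beta\in[-\tfrac14,1],\qquad\gamma=\tau\beta\min\{4s^2,|s|\},\qquad w=v-\gamma.$$

Then $\alpha/2\leqslant w\leqslant v\leqslant2\alpha$. Denote by $\ell_u$ the tangent to $\psi$ at $u$. We have

$$\ell_w(\beta')-\ell_v(\beta')=\int_w^v(u-\beta')\ddot\psi(u)\,du\leqslant\gamma\big(\sigma-\beta'\ddot\psi(v)\big).$$

Since $\ell_w(v')\leqslant(1-\tau)\psi(\alpha)+\tau\ell_w(\beta')$, it follows that

$$\psi(v')-(1-\tau)\psi(\alpha)-\tau\ell_v(\beta')\leqslant\tau\sigma\gamma+\big[\psi(v')-\ell_w(v')-\tau\beta'\gamma\ddot\psi(v)\big]. \tag{C.2}$$

We claim that the bracket is nonpositive. If $s\geqslant1/4$, this holds because $w=v'$.

If $|s|\leqslant1/4$, both $w$ and $v'$ are at least $3v/4$, so $\ddot\psi\leqslant\frac{16}9\ddot\psi(v)$ between them. Moreover $|v'-w|=\tau\beta|s|(1-4s)$. The bracket is then at most

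$$\tau^2\beta^2s^2\,\ddot\psi(v)\Big[\tfrac89(1-4s)^2-4(1-s)\Big].$$

The last factor is convex in $s$ and negative at $s=\pm1/4$, which proves the claim.

The left side of (C.2) is thus at most $4\tau^2\sigma(\beta'-\beta)^2/\beta$. For row $i$, the Cauchy–Schwarz inequality gives

$$\frac{(\beta'-\beta)^2}{\beta}\leqslant\sum_jK_{ij}\frac{(\zeta_j-z_j)^2}{z_j}.$$

Summing over the rows and using $V(x)=K^T\sigma$ concludes the proof.

## Appendix D. Proof of Property 2

We drop the index $k$ and write

$$d=d_{k+1},\quad x^+=x_{k+1},\quad z^+=z_{k+1},\quad\delta=\bar x-x,\quad\zeta=\min\{z^+,\tfrac54\bar z\},\quad\xi=z^+-\zeta.$$

### D.1. Effect of the truncation

By (C.1),

$$G((1+\tau)\bar x)-G((1-\tau)\bar x)\leqslant V(\bar x)\log\frac{1+\tau}{1-\tau}\leqslant4\tau V(\bar x).$$

By (5), $G(\bar x+\tau b)+p+4L(\delta+\tau b)>0$. Since $b\leqslant\bar x$ and $g\geqslant p+G((1-\tau)\bar x)$, we obtain $g\geqslant-4\tau d-4L\delta$. Then (6) and $a\tau\leqslant1$ give

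$$64\big[d_j\log(z_j^+/\bar z_j)+L(z_j^+-\bar z_j)\big]=-ag_j\leqslant4d_j+4aL\delta_j. \tag{D.1}$$

Suppose that $\xi_j>0$. Then $64d_j\log(z_j^+/\bar z_j)\geqslant8d_j>0$. Hence (D.1) implies

$$L>0,\qquad -ag_j\leqslant8aL\delta_j,\qquad\xi_j\leqslant a\delta_j/16.$$

Using $a\tau\leqslant1$ again, we conclude that

$$\tau\xi\leqslant\delta/16,\qquad-\tau g^T\xi\leqslant\tfrac12L\|\delta\|^2. \tag{D.2}$$

The first inequality gives $\tau z^+\leqslant x^+$. Since $\tau_k$ decreases and $z_0=b\leqslant x_0$, we have $\tau_kz_k\leqslant x_k$ for all $k$. By (6) and $d_{k+1}\geqslant d_k$, each component of $\bar z$ lies between those of $z$ and $b$. Therefore $\tau\bar z\leqslant\bar x$, and Lemma 2 applies to $(\bar x,\bar z,\zeta)$.

### D.2. Decrease in one iteration

Let $\ell^P$ be the affine function tangent to $P$ at $(1-\tau)x+\tau z$. The point $x^+$ differs from this point by $(1-\tau)\delta+\tau(\zeta-z)$. Hence

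$$P(x^+)\leqslant(1-\tau)\big(P(x)+p^T\delta+L\|\delta\|^2\big)+\tau\ell^P(\zeta)+\tau^2L\|\zeta-z\|^2.$$

By (5), $B(\bar x)+p^T\delta\leqslant B(x)-2L\|\delta\|^2$. Moreover, $\zeta_j$ lies between $\bar z_j$ and $z_j^+$ and is at most $\frac54\bar z_j$, so

$$4(\zeta_j-\bar z_j)^2/\bar z_j\leqslant10\,\mathrm{kl}(z_j^+,\bar z_j).$$

Let $\ell_k=\ell^P+\ell^B$, which is an affine minorant of $F$ with gradient $g$. Add the bound on $P(x^+)$ to Lemma 2. The resulting term $-(1-\tau)L\|\delta\|^2$ absorbs $\tau(\ell_k(\zeta)-\ell_k(z^+))$, by (D.2). Multiplying by $A_{k+1}$ and using $A_{k+1}\tau^2\leqslant1$, we obtain

$$A_{k+1}F(x^+)\leqslant A_kF(x)+a\ell_k(z^+)+10\sum_jd_j\mathrm{kl}(z_j^+,\bar z_j)+2L\|z^+-\bar z\|^2+2L\|\bar z-z\|^2. \tag{D.3}$$

### D.3. Summation

The function $\Psi_k=\sum_{l<k}a_l\ell_l+64\,\Omega_{d_k}$ is minimized at $z_k$. Let $\bar\Psi\geqslant\Psi_k$ be the same function with $d_{k+1}$ in place of $d_k$. It is minimized at $\bar z$, and

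$$\bar\Psi(\bar z)\geqslant\Psi_k(\bar z)\geqslant\min\Psi_k+32L\|\bar z-z\|^2,$$

$$\bar\Psi(z^+)=\bar\Psi(\bar z)+64\sum_jd_j\mathrm{kl}(z_j^+,\bar z_j)+32L\|z^+-\bar z\|^2.$$

Since $\min\Psi_{k+1}=\bar\Psi(z^+)+a\ell_k(z^+)$, inequality (D.3) shows that $A_kF(x_k)-\min\Psi_k$ is nonincreasing in $k$. Furthermore,

$$\min\Psi_0=0,\qquad\min\Psi_k\leqslant(A_k-A_0)F(x^*)+64\,\Omega_{d_k}(x^*).$$

Finally, (5) applied to the first call of the cycle gives

$$F(x_0)+\tfrac32L\|x_0-x^{(t)}\|^2\leqslant F(x^{(t)}). \tag{D.4}$$

Property 2 follows.

## Appendix E. Proof of Property 3

The case $k=0$ is trivial, so let $k\geqslant1$. By (8),

$$d_k\leqslant2[G(16x_k)-G(x_0/8)]+Lb.$$

Since $u^2\ddot\psi_i(u)$ is nondecreasing,

$$\dot\psi_i(2u)-\dot\psi_i(u/8)\leqslant30u\ddot\psi_i(2u)\leqslant30[\dot\psi_i(4u)-\dot\psi_i(2u)].$$

As $4x_0\leqslant16x_k$, we deduce

$$d_k\leqslant62[G(16x_k)-G(2x_0)]+Lb. \tag{E.1}$$

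Define $e(u)=B(u)-B(x^*)+\nabla P(x^*)^T(u-x^*)$. Optimality of $x^*$ gives $e\geqslant0$ on the orthant. The difference $E-e$ is the Bregman divergence of $P$ from $x^*$. Therefore

$$0\leqslant e(u)\leqslant E(u),\qquad\|\nabla P(u)-\nabla P(x^*)\|^2\leqslant2LE(u). \tag{E.2}$$

The first call to Lift ensures that $-G(2x_0)\leqslant\nabla P(x^{(t)})+4L(x_0-x^{(t)}+b)$. Substituting in (E.1),

$$d_k\leqslant62\big[\nabla e(16x_k)+\nabla P(x^{(t)})-\nabla P(x^*)+4L(x_0-x^{(t)}+b)\big]+Lb.$$

Take the scalar product with $x^*+b$, noting that $L\|x^*+b\|^2\leqslant2\Gamma$. By (E.2), (D.4) and the Cauchy–Schwarz inequality, all terms except the first contribute at most $C(\Gamma+E(x^{(t)}))$.

For the first term, monotonicity of $\nabla e$, convexity and $e\geqslant0$ give

$$\nabla e(16x_k)^T(x^*+b)\leqslant\nabla e(17x_k-b)^T(x^*+b)\leqslant e(x^*+17x_k).$$

The function $f(\alpha)=e(x^*+\alpha x_k/2)$ is continuous and nonnegative on $[0,\infty)$, vanishes at $0$, and has a nonpositive third derivative on $(0,\infty)$. For $\alpha\geqslant1$ it therefore lies below its quadratic interpolant at $0,\frac12,1$:

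$$f(\alpha)\leqslant\alpha(2\alpha-1)f(1)-4\alpha(\alpha-1)f(\tfrac12)\leqslant2\alpha^2f(1).$$

By convexity and (9), $2f(1)\leqslant e(2x^*)+e(x_k)\leqslant\Gamma+E(x_k)$. Taking $\alpha=34$ concludes the proof.

## Appendix F. Proof of Lemma 3

### F.1. Probability of blocking

Fix a level, and let $\lambda_i$ be the $\kappa$th smallest price in detector $i$. Sort the $4\kappa$ detectors by $\lambda_i$ and split them into a lower and an upper half. Let $\lambda$ be the largest $\lambda_i$ in the lower half.

With probability $1/2$, the special detector is in the lower half, and then it has $\kappa$ pixels of price at most $\lambda$.

Independently, each of the $2\kappa$ marked pixels of the upper half has price at least $\lambda$ with probability at least $1/2$. At least $\kappa$ of them do so with probability at least $1/2$. The level is thus blocking with probability at least $1/4$.

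### F.2. Effect of a blocking level

Let $x$ be the unique minimizer of $\phi$ on $\mathcal X_s$. Among its witnesses, choose one that minimizes $\sum_t\mu_t$.

Lowering $\mu_t$ relaxes (12) at level $t$ and (13) at level $t+1$. Consequently, (13) is an equality whenever $\mu_t>0$. Since $v_{t,i_t}\geqslant0$, the sequence $\mu_t$ is nonincreasing.

We claim that

$$\text{if level } t \text{ is } \theta\text{-blocking and } \mu_{t-1}\leqslant2\theta,\text{ then }\mu_t\leqslant\theta. \tag{F.1}$$

Suppose instead that $\mu_t>\theta$. Equality in (13) gives $v_{t,i_t}<\kappa\theta$. Hence one of the $\kappa$ pixels of detector $i_t$ with price at most $\lambda$ has a value below $\theta$. By (12), the $\kappa$ marked pixels with price at least $\lambda$ have values above $\theta$.

For small $h>0$, lower each of these $\kappa$ marked pixels by $h$, and raise the pixel found in detector $i_t$ by $\kappa h$. The new point belongs to $\mathcal X_s$, with $\mu_t$ replaced by $\mu_t-h$. By convexity, $\phi$ changes by at most $\kappa h\lambda-\kappa h\lambda=0$. This contradicts the uniqueness of $x$ and proves (F.1).

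Applying (F.1) at $t_1,\dots,t_q$ gives $\mu_s\leqslant2^{-q}=\eta$. Setting $\mu_t=0$ for $t>s$ then satisfies all the remaining constraints, so $x\in\mathcal X_T$. Since $\mathcal X_T\subset\mathcal X_s$, the two minimizers coincide.

## Appendix G. Proof of Theorem 2

### G.1. Reductions

Replacing $F(x)$ by $\alpha F(x/\beta)$, with $\alpha,\beta>0$, preserves the form (1). It multiplies the error, $\nu$ and $LD^2$ by $\alpha$, and it multiplies $D$ by $\beta$. It is therefore enough to treat $\nu=D^2=128T^2$, with $L$ arbitrary.

Every query to (14) can be answered from one minimization over $\mathcal X_T$ of a separable function as in Definition 1. This is immediate if $L=\infty$. If $L<\infty$, the value and the gradient of $R$ follow from the Euclidean projection onto $\mathcal X_T$. A step (4) is answered by minimizing over $\mathcal X_T$ the sum of the functions

$$\tilde\phi_j(u)=\min_{w\geqslant0}\ \phi_j(w)+\frac L2(w-u)^2,$$

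and returning the corresponding values $w$. The functions $\tilde\phi_j$ are finite, strictly convex and coercive.

We may thus assume that the algorithm makes $k$ such minimizations. We condition on its internal randomness, so that it becomes deterministic.

### G.2. The last level remains hidden

Reveal $\omega_1,\omega_2,\dots$ in order. For the first query, wait for a $2^{-1}$-blocking level, then for a later $2^{-2}$-blocking level, and so on up to $2^{-q}$. By Lemma 3, the revealed levels then determine the answer, and hence the next query. Continue in the same way on fresh levels.

The function and the threshold tested at a level depend only on the earlier levels. Each test thus succeeds with conditional probability at least $1/4$. The waiting time for $kq$ successes is dominated by a sum of geometric variables with total mean $4kq$.

Since $T-1\geqslant16kq$, Markov's inequality shows that, with probability at least $3/4$, all $k$ answers are determined before level $T$ is revealed. This event depends only on $\omega_1,\dots,\omega_{T-1}$. Condition on any values of these variables for which it occurs. Then $\hat x$ is fixed and $\omega_T$ is still uniform.

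### G.3. Error of the output

Put $\hat v=K\hat x$. If every detector of level $T$ has $\hat v_{T,i}>2$, then $S(\hat x)\geqslant4\kappa(1-\log2)\geqslant T$.

Otherwise, fix a detector of level $T$ with $\hat v_{T,i}\leqslant2$. At most $16$ of its pixels have a value of $1/8$ or more. With probability at least $1-8/\kappa-1/(4\kappa)\geqslant2/3$, this detector is not special and its marked pixel has a value below $1/8$. Assume that this happens.

Let $x'$ be the projection of $\hat x$ onto $\mathcal X_T$, and let $\mu$ be a witness for $x'$. If $\mu_T\geqslant1/4$, then (12) gives $\|x'-\hat x\|\geqslant1/8$, so $R(\hat x)\geqslant L/128$.

If $\mu_T<1/4$, summing (13) over the levels gives

$$\sum_t[Kx']_{t,i_t}\geqslant\kappa(1-\mu_T-T\eta)\geqslant8T.$$

Two cases remain.

- If $\sum_t\hat v_{t,i_t}\geqslant4T$, then (15) gives $S(\hat x)\geqslant2T-T\log2\geqslant T$.
- Otherwise, the entries of $x'-\hat x$ add up to at least $4T$ over the $64T^2$ pixels of the special detectors. Hence $\|x'-\hat x\|^2\geqslant1/4$ and $R(\hat x)\geqslant L/8$.

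Both $S$ and $R$ are nonnegative. Thus, with probability at least $\frac34\cdot\frac23=\frac12$,

$$F(\hat x)-\min F\geqslant\min\Big\{T,\frac L{128}\Big\}=\min\Big\{\frac{\nu}{128T},\ \frac{LD^2}{(128T)^2}\Big\}.$$

Averaging over the internal randomness shows that one fixed choice of $(\omega_1,\dots,\omega_T)$ gives this inequality with probability at least $1/2$. Since $T=O(k\log k)$, this proves (11).
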